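# A sharp threshold for dropping the known diffusion matrix from data-driven policy iteration in stochastic linear-quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven policy iteration of Zhang and Li (2022) solves a stochastic linear-quadratic (SLQ) problem for $dX=(AX+Bv)ds+(CX+Dv)dW$ from second moments satisfying a rank condition, provided that $D$ is known. We find exactly when $D$ can be dropped without strengthening that condition. Suppose there are $n$ states, $m$ inputs and one Brownian motion, $D$ has rank $m$, and the moments are exact. Let $\rho$ be the least rank of $C+DK-cI$ over gains $K$ and scalars $c$. With all four matrices unknown, every data set satisfying the rank condition determines the Riccati solution and the optimal gain if and only if $\rho\ge2$. With the range of $D$ known, the threshold is $\rho\ge1$. If $\rho\ge2$ and $n\ge m+3$, linear algebra recovers $\pm D$. If $\rho\le1$, some such data set, pooled from several runs, is shared by $2^m$ systems with different $\pm D$. This number is the largest possible when $\rho=1$ and $n\ge m+2$. In a single-run example, no gain comes within a prescribed factor of the optimal cost for two of the $2^m$ systems.

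**Keywords:** Stochastic linear-quadratic optimal control; policy iteration; rank condition; identifiability; lower bound

## 1. Introduction

Since Wonham (1968), SLQ problems with state- and control-dependent noise have been solved through a stochastic algebraic Riccati equation (SARE). When the coefficients are available, the SARE can be treated by semidefinite programming (Ait Rami & Zhou, 2000) or by Newton's method (Damm & Hinrichsen, 2001).

Adaptive dynamic programming replaces coefficients by data. For deterministic systems, Jiang and Jiang (2012) removed all model knowledge under a rank condition on the state–state and state–input moments. For stochastic systems, Li et al. (2022) removed $A$. Zhang and Li (2022) removed $A$, $B$ and $C$ under the same type of condition, with rank $n(n+1)/2+mn$, but kept $D$. Zhang (2022) removed $D$ too, by requiring the input–input moments to supply $m(m+1)/2$ further independent columns. Cao et al. (2026) also impose a rank condition on those moments. On the identification side, Liu and Wang (2026, Proposition 3.1) determine $\pm(C,D)$ when the state–input moment matrices span all symmetric matrices of order $n+m$. They also give a scalar example in which the input $v=\pm X$ cannot distinguish $(C,D)$ from $(D,C)$.

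These results leave open whether the condition of Zhang and Li already makes $D$ redundant. The answer depends only on an index $\rho$, the rank of the state noise that neither feedback nor a scalar shift can cancel. For $D$ of rank $m$ and exact moments we prove the following.

| Index | Prior knowledge of $D$ needed to handle every data set satisfying the rank condition |
|---|---|
| $\rho\ge2$ | None. |
| $\rho=1$ | Some is needed, and the range of $D$ suffices. If $n\ge m+2$, the worst case leaves exactly $2^m$ candidates for $\pm D$. |
| $\rho=0$ | The range of $D$ does not suffice. |

For generic systems $\rho=n-m$, so $D$ is redundant exactly when $n\ge m+2$. We follow van Waarde et al. (2020) in studying all systems consistent with the data. Our lower bound extends the mechanism of the scalar example of Liu and Wang to every system with $\rho\le1$.

Section 2 formulates the question. Section 3 proves the positive results and gives an algorithm. Section 4 proves the lower bound and its sharpness. Section 5 contains examples, and Section 6 concludes.

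**Notations.** $\mathbf S^k$ is the space of real symmetric $k\times k$ matrices and $\mathbf e_i$ is the $i$th unit vector. We put $a\odot b=ab^T+ba^T$ and $\|a\|_P^2=a^TPa$. The range of a matrix $M$ is $\operatorname{Im}M$. We write $z=(x,v)\in\mathbb R^{n+m}$, and $Z^{xx},Z^{vx},Z^{vv}$ for the blocks of $Z\in\mathbf S^{n+m}$.

## 2. Problem formulation and some preliminaries

Let $W$ be a one-dimensional Brownian motion. A *system* $\theta=(A,B,C,D)$ is the equation
$$dX(s)=[AX(s)+Bv(s)]ds+[CX(s)+Dv(s)]dW(s),\qquad X(0)=x_0,\tag{1}$$
with $X(s)\in\mathbb R^n$ and $v(s)\in\mathbb R^m$. The cost is
$$J=\mathbb E\int_0^\infty[X^TQX+2v^TSX+v^TRv]\,ds.$$
A gain $K$ is a *stabilizer* if $v=KX$ gives $\mathbb E|X(s)|^2\to0$ for all $x_0$. The weights are fixed and known, and the true system $\theta$ satisfies the following assumptions.

**Assumption 1.** $\theta$ has a stabilizer.

**Assumption 2.** $R>0$ and $Q-S^TR^{-1}S>0$.

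**Assumption 3.** $\operatorname{rank}D=m$.

Under Assumptions 1 and 2, the SARE
$$A^TP+PA+C^TPC+Q-(B^TP+D^TPC+S)^T(R+D^TPD)^{-1}(B^TP+D^TPC+S)=0$$
has a unique positive definite solution $P^*$. The optimal gain is $K^*=-(R+D^TP^*D)^{-1}(B^TP^*+D^TP^*C+S)$ (Ait Rami & Zhou, 2000; Li et al., 2022). We call $(P^*,K^*)$ the *solution* of $\theta$.

Define the linear map $\mathcal G:\mathbf S^{n+m}\to\mathbf S^n$ by
$$\mathcal G(zz^T)=x\odot(Ax+Bv)+(Cx+Dv)(Cx+Dv)^T.$$
The coefficients of the quadratic form $\operatorname{tr}[P\mathcal G(zz^T)]$ are $A^TP+PA+C^TPC$, $B^TP+D^TPC$ and $D^TPD$. Hence the solution depends on $\theta$ only through $\mathcal G$, and
$$\operatorname{tr}[P^*\mathcal G(zz^T)]+x^TQx+2v^TSx+v^TRv=0\quad\text{when }v=K^*x.\tag{2}$$
For $c\in\mathbb R$ and $g=(C-cI)x+Dv$ we have
$$\mathcal G(zz^T)=x\odot\big(Ax+Bv+cg+\tfrac12c^2x\big)+gg^T.\tag{3}$$
Thus a scalar shift of $C$ can be absorbed into the drift. This is the familiar shift freedom of Lindblad generators (Breuer & Petruccione, 2002). It motivates the index
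$$\rho:=\min_{c,K}\operatorname{rank}(C+DK-cI)=\min_c\operatorname{rank}[C-cI,\ D]-m.\tag{4}$$
The two expressions agree because the best $K$ projects $C-cI$ onto $(\operatorname{Im}D)^\perp$. With $N_c:=\ker[C-cI,\ D]^T$, we get
$$\max_c\dim N_c=n-m-\rho.\tag{5}$$
In particular, $\rho=n-m$ whenever the pair $(C,D)$ is controllable.

A *record* consists of the matrices
$$Z_j=\mathbb E\int_{s_j}^{t_j}\begin{bmatrix}X\\v\end{bmatrix}\begin{bmatrix}X\\v\end{bmatrix}^Tds,\qquad Y_j=\mathbb E\big[X(t_j)X(t_j)^T-X(s_j)X(s_j)^T\big],\qquad j=1,\dots,l.$$
The windows $[s_j,t_j]$ belong to one or several runs of (1) with square-integrable adapted inputs. Itô's formula gives $Y_j=\mathcal G(Z_j)$. The rank condition of Zhang and Li says that
$$\text{the pairs }(Z_j^{xx},Z_j^{vx}),\ j=1,\dots,l,\text{ span }\mathbf S^n\times\mathbb R^{m\times n}.\tag{R}$$

We use two known results.

**Lemma 1.** (i) (Ait Rami & Zhou, 2000.) $K$ is a stabilizer if and only if some $P>0$ satisfies $\operatorname{tr}[P\mathcal G(zz^T)]<0$ for all $z=(x,Kx)\ne0$.

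(ii) (Zhang & Li, 2022, Theorem 1.) Under Assumptions 1 and 2, given $D$, a stabilizer $K_0$ and a record satisfying (R), the data-driven policy iteration of that paper converges to $(P^*,K^*)$.

That iteration is unchanged when $D$ is replaced by $-D$. Its proof uses the Itô identity separately on each window, so the windows may come from different runs.

**Definition 1.** A system $\theta'=(A',B',C',D')$ of the form (1) is *consistent* with a record if $\mathcal G'(Z_j)=Y_j$ for all $j$. No rank assumption is made on $D'$. The record *determines the solution* if every consistent stabilizable system has the solution $(P^*,K^*)$. It does so *given the range* if this holds for those with $\operatorname{Im}D'=\operatorname{Im}D$.

## 3. Data-driven algorithm without the matrix $D$

Throughout this section, fix a record satisfying (R). Call a quadratic form $z^TMz$ *invisible* if $\operatorname{tr}(MZ_j)=0$ for all $j$. If $\theta'$ and $\theta''$ are consistent, every entry of $(\mathcal G'-\mathcal G'')(zz^T)$ is invisible.

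**Lemma 2.** (i) An invisible form that vanishes on $\{x=0\}$ is zero.

(ii) $\sum_jZ_j>0$.

(iii) Two consistent systems with $D''=\pm D'$ have $\mathcal G''=\mathcal G'$.

**Proof.** A form vanishing on $\{x=0\}$ pairs only with the blocks $Z_j^{xx}$ and $Z_j^{vx}$, so (i) follows from (R). If $a^T(\sum_jZ_j)a=0$, then $Z_ja=0$ for all $j$. The form $(\mathbf e_1^Tx)(a^Tz)$ is then invisible, and (i) gives $a=0$. For (iii), apply (i) to the entries of $(\mathcal G'-\mathcal G'')(zz^T)$. ∎

By (R), we can choose coefficients $\lambda_j$, linear in $(\Sigma,\Xi)\in\mathbf S^n\times\mathbb R^{m\times n}$, with $\sum_j\lambda_j(Z_j^{xx},Z_j^{vx})=(\Sigma,\Xi)$. Let $\Phi(x)$ be $\sum_j\lambda_jY_j$ for $(\Sigma,\Xi)=(xx^T,0)$. Let $\Psi(x,v)$ be the same sum for $(\Sigma,\Xi)=(0,vx^T)$. Both are computed from the record alone. The true system, and likewise every consistent system, satisfies
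$$\begin{aligned}\Phi(x)&=x\odot Ax+(Cx)(Cx)^T+D\Lambda_1(x)D^T,\\ \Psi(x,v)&=x\odot Bv+Cx\odot Dv+D\Lambda_2(x,v)D^T,\end{aligned}\tag{6}$$
where $\Lambda_1,\Lambda_2$ are the corresponding sums $\sum_j\lambda_jZ_j^{vv}$. The next lemma recovers $D$ from one vector orthogonal to its range.

**Lemma 3.** Let $|p|=1$, $D^Tp=0$, and suppose that $p$ is not an eigenvector of $C^T$. For every $x\perp p$ with $p^TCx\neq0$, the formula
$$\widehat Dv:=\frac{\Psi(x,v)p-\tfrac12\big(p^T\Psi(p,v)p\big)x}{\sqrt{p^T\Phi(x)p}}\tag{7}$$
gives $\widehat D=\pm D$. Every consistent system with $D'^Tp=0$ has $D'=\pm D$.

**Proof.** Such an $x$ exists because $C^Tp$ is not parallel to $p$. By (6),
$$p^T\Phi(x)p=(p^TCx)^2,\qquad p^T\Psi(p,v)p=2p^TBv,\qquad \Psi(x,v)p=(p^TBv)x+(p^TCx)Dv.$$
This proves $\widehat D=\pm D$. The same identities hold for $\theta'$. The first shows that $p^TC'x\ne0$, so also $\widehat D=\pm D'$. ∎

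The following lemma is the source of the threshold.

**Lemma 4.** Let $\rho\ge1$, let $\theta'$ be consistent with $D'\ne\pm D$, and put $N=\ker D^T\cap\ker D'^T$. Then $C^T$ and $C'^T$ act on $N$ as scalars, $\dim N=n-m-1$, and $\rho=1$.

**Proof.** Apply Lemma 3 to $\theta$ and then to $\theta'$. Every nonzero vector of $N$ is an eigenvector of $C^T$ and of $C'^T$, so both act on $N$ as scalars. By (5), $\dim N\le n-m-\rho$. It therefore suffices to exclude $\dim N\le n-m-2$.

Suppose this inequality holds. For $t\ne0$ let $L_t=\ker(D-tD')^T$. Then $\dim L_t\ge n-m$, and the kernel of $D^T$ on $L_t$ is $N$. Hence $\dim D^TL_t\ge2$.

Fix $t\in(0,1)$, so that $L_t\cap L_{1/t}=N$. For $p\in L_t$ and $r\in L_{1/t}$, the form $p^T(\mathcal G-\mathcal G')(zz^T)r$ is invisible. On $\{x=0\}$ it equals
$$(p^TDv)(r^TDv)-(p^TD'v)(r^TD'v)=0.$$
By Lemma 2 it vanishes identically. With $\Delta=B-B'$, its part bilinear in $(x,v)$ gives
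$$(r^T\Delta v)\,p+(p^T\Delta v)\,r+(r^TDv)(C-tC')^Tp+(p^TDv)(C-t^{-1}C')^Tr=0\tag{8}$$
for all $v$.

Let $p\in L_t\setminus N$. Choose $r_1,r_2\in L_{1/t}$ so that $D^Tp$, $D^Tr_1$, $D^Tr_2$ are pairwise linearly independent. For each $i$, take $r=r_i$ in (8) and choose $v$ with $p^TDv=0$ and $r_i^TDv=1$. This yields
$$(C-tC')^Tp\in\operatorname{span}(p,r_1)\cap\operatorname{span}(p,r_2).$$
The vectors $p,r_1,r_2$ are independent. Indeed, if $ap=b_1r_1+b_2r_2$, both sides lie in $N$. Then $a=0$, and applying $D^T$ gives $b_1=b_2=0$. So $p$ is an eigenvector of $(C-tC')^T$.

Since $L_t\setminus N$ is dense in $L_t$, the matrix $(C-tC')^T$ acts on $L_t$ as a scalar $c_t$. Consequently
$$\operatorname{rank}[C-tC'-c_tI,\ D-tD']\le n-\dim L_t\le m.$$
The eigenvalues $c_t$ are bounded. Letting $t\to0$ along a subsequence gives $\operatorname{rank}[C-cI,\ D]\le m$ for some $c$. This contradicts $\rho\ge1$. ∎

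To compute the range of $D$, define
$$\mathcal S(x)=\operatorname{span}\{x,\ \Phi(x)r,\ \Psi(x,v)r:\ r\perp x,\ v\in\mathbb R^m\}.$$

**Lemma 5.** If $\rho\ge2$ and $n\ge m+3$, then $\mathcal S(x^1)\cap\mathcal S(x^2)\cap\mathcal S(x^3)=\operatorname{Im}D$ for almost every $(x^1,x^2,x^3)$.

**Proof.** Fix $y\notin\operatorname{Im}D$. We claim that $[x,Cx,y,D]$ has rank $m+3$ for almost every $x$. Otherwise all its maximal minors vanish identically. Let $\pi$ be a matrix with kernel $\operatorname{Im}[y,D]$, so that $\operatorname{rank}\pi=n-m-1\ge2$. Then $\pi Cx=c(x)\pi x$ whenever $\pi x\ne0$. If $\pi x$ and $\pi x'$ are independent, evaluation at $x+x'$ gives $c(x)=c(x')$. Hence $c$ is constant and $\pi(C-cI)=0$. This forces $\rho\le1$, a contradiction, and the claim follows.

By (6), $\mathcal S(x)\subset\operatorname{Im}[x,Cx,D]$. For $x$ as in the claim, choose $r$ with $r^Tx=0$, $r^TD=0$ and $r^TCx=1$. Then $\Phi(x)r\in Cx+\mathbb Rx$ and $\Psi(x,v)r\in Dv+\mathbb Rx$. So for almost every $x$, the space $\mathcal S(x)=\operatorname{Im}[x,Cx,D]$ has dimension $m+2$, contains $\operatorname{Im}D$, and omits $y$.

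Start from $\mathcal S(x^1)$. While the current intersection is larger than $\operatorname{Im}D$, take $y$ in it and outside $\operatorname{Im}D$. Intersecting with the next $\mathcal S(x^i)$ almost surely lowers the dimension. Two such steps suffice. ∎

**Algorithm 1.** The inputs are a record satisfying (R) and a stabilizer $K_0$.

1. Compute $\Phi$ and $\Psi$.
2. If $\operatorname{Im}D$ is supplied, call it $\mathcal R$. Otherwise draw independent standard Gaussian vectors $x^1,x^2,x^3$ and set $\mathcal R=\bigcap_i\mathcal S(x^i)$.
3. Draw $p$ uniformly from the unit sphere of $\mathcal R^\perp$ and a standard Gaussian $x$ in $p^\perp$. Compute $\widehat D$ from (7).
4. Run the policy iteration of Zhang and Li from $K_0$, with $\widehat D$ in place of $D$.

**Theorem 1.** Let Assumptions 1–3 hold, and let the record satisfy (R).

(i) If $\rho\ge2$, every consistent system has $D'=\pm D$, and the record determines the solution.

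(ii) If $\rho\ge1$, the record determines the solution given the range.

(iii) Suppose that $\rho\ge2$ and $n\ge m+3$, or that $\rho\ge1$ and $\operatorname{Im}D$ is supplied. Then, with probability one, Algorithm 1 finds $\widehat D=\pm D$ and converges to $(P^*,K^*)$.

**Proof.** Part (i) follows from Lemmas 4 and 2(iii). If $\rho\ge1$, then by (5) the eigenvectors of $C^T$ in $\ker D^T$ lie in finitely many proper subspaces of $\ker D^T$. So Lemma 3 applies to almost every unit vector $p\in\ker D^T$. Together with Lemma 2(iii), this gives (ii). Together with Lemmas 5 and 1(ii), it gives (iii). ∎

**Remark 1.** If $\rho$ is defined by the last expression in (4), the proof of (i) does not use Assumption 3.

## 4. Lower bound on the required knowledge of $D$

We now show that Theorem 1(i) and (ii) cannot be extended to any other system satisfying Assumptions 1–3.

**Theorem 2.** Let Assumptions 1–3 hold, let $\rho\le1$, and let $K_0$ be a stabilizer. There are systems $\theta_\sigma$, $\sigma\in\{\pm1\}^m$, with $\theta_{(1,\dots,1)}=\theta$, and finitely many runs using $m+1$ constant gains, with the following properties.

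(i) All $\theta_\sigma$ produce the same record, and it satisfies (R).

(ii) $K_0$ stabilizes every $\theta_\sigma$.

(iii) $D_\sigma\ne\pm D_\tau$ for $\sigma\neq\tau$, and no $\theta_\sigma$ other than $\theta$ has the solution $(P^*,K^*)$.

(iv) If $\rho=0$, then $\operatorname{Im}D_\sigma=\operatorname{Im}D$ for all $\sigma$.

**Proof.** *Construction.* Write $C+D\bar K=cI+y\xi^T$ with $\xi\ne0$, taking $y=0$ if $\rho=0$. Put
$$Tz=(v-\bar Kx,\ \xi^Tx),\qquad \Gamma=[D,\ y],\qquad g=\Gamma Tz.$$
Then $T$ maps onto $\mathbb R^{m+1}$, and $Cx+Dv=cx+g$.

Given a basis $b_0,\dots,b_m$ of $\mathbb R^{m+1}$, define $\Pi_\sigma$ by $\Pi_\sigma b_0=b_0$ and $\Pi_\sigma b_i=\sigma_ib_i$ for $i\ge1$. Put $g_\sigma=\Gamma\Pi_\sigma Tz$. Let $\theta_\sigma$ have diffusion $cx+g_\sigma$ and drift $Ax+Bv+c(g-g_\sigma)$. By (3),
$$(\mathcal G_\sigma-\mathcal G)(zz^T)=g_\sigma g_\sigma^T-gg^T.\tag{9}$$

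*Choice of the basis.* Let $P_0$ certify $K_0$ as in Lemma 1(i). If the basis is orthogonal for $\Gamma^TP_0\Gamma+\varepsilon I$, every $\Pi_\sigma$ preserves this inner product. Hence
$$\|g_\sigma\|_{P_0}^2-\|g\|_{P_0}^2\le\varepsilon|Tz|^2.$$
For small $\varepsilon>0$, (9) shows that $P_0$ certifies $K_0$ for all $\theta_\sigma$. These inequalities are strict, so (ii) holds on a nonempty open set of bases.

Let $b=T(\xi,K^*\xi)$, which is nonzero. We choose a basis in that open set which also satisfies three conditions:

(a) every $b_i$ has nonzero last entry, and $\Gamma b_i\ne0$;

(b) the upper left $m\times m$ block of every $\Pi_\sigma$ is invertible;

(c) $\|\Gamma\Pi_\sigma b\|^2_{P^*}\ne\|\Gamma b\|^2_{P^*}$ for every $\sigma\ne(1,\dots,1)$.

These conditions ask that finitely many rational functions of the basis be nonzero. It suffices to check that none vanishes identically. This is clear for (a), and the standard basis verifies (b). For (c), let $\sigma_i=-1$. Since $\Gamma\ne0$, there is $b'$ independent of $b$ with $\|\Gamma b'\|_{P^*}\ne\|\Gamma b\|_{P^*}$. Any basis with $b_0=b+b'$ and $b_i=b-b'$ gives $\Pi_\sigma b=b'$.

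Finally, rescale so that $b_i=(w_i,1)$. This does not change $\Pi_\sigma$.

*The runs.* Let $K^{(i)}=\bar K+w_i\xi^T$ for $0\le i\le m$. When $v=K^{(i)}x$, we have $Tz=(\xi^Tx)b_i$. Then $g_\sigma=\pm g$, and (9) vanishes. So under $K^{(i)}$ the linear differential equation for $\mathbb E[XX^T]$ does not depend on $\sigma$, and neither does the record.

Run each gain on $[0,h]$ from each initial state $x=\mathbf e_j+\mathbf e_k$, $j\le k$. As $h\to0$, the pair $h^{-1}(Z^{xx},Z^{vx})$ tends to $(xx^T,K^{(i)}xx^T)$. The span of these limits contains $(\Sigma,K^{(i)}\Sigma)$ for all $\Sigma\in\mathbf S^n$. It therefore contains $(0,(w_i-w_0)\xi^T\Sigma)$. The vectors $w_i-w_0$ form a basis of $\mathbb R^m$, and $\xi^T\Sigma$ is an arbitrary row. Thus the limits span $\mathbf S^n\times\mathbb R^{m\times n}$, and (R) holds for small $h$. This proves (i).

*Distinctness.* If $D_\sigma=\pm D_\tau$, Lemma 2(iii) gives $\mathcal G_\sigma=\mathcal G_\tau$. Evaluating (9) at $Tz=b_0+b_i$ gives $(\sigma_i-\tau_i)\,\Gamma b_0\odot\Gamma b_i=0$. So $\sigma=\tau$ by (a).

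By (9) and (c), identity (2) fails at $x=\xi$ when $\mathcal G$ is replaced by $\mathcal G_\sigma$ with $\sigma\ne(1,\dots,1)$. This proves (iii). If $y=0$, then $D_\sigma$ equals $D$ times the block in (b), which proves (iv). ∎

Theorems 1 and 2 give the announced characterization.

**Corollary 1.** Under Assumptions 1–3, every record satisfying (R) determines the solution if and only if $\rho\ge2$. Every such record determines the solution given the range if and only if $\rho\ge1$.

The number $2^m$ cannot be increased in the following range.

**Theorem 3.** Let Assumption 3 hold, let $\rho=1$ and $n\ge m+2$, and let the record satisfy (R). Then the consistent systems have at most $2^m$ different matrices $D'$ up to sign. In particular, they have at most $2^m$ different solutions.

**Proof.** *Step 1: each alternative diffusion is a linear image of the true one.* Let $\theta'$ be consistent with $D'\ne\pm D$. By Lemma 4, $N$ has dimension $n-m-1\ge1$, and $C^T$, $C'^T$ act on it as scalars $c$, $c'$. By (5), $N=N_c$. Put $U=N^\perp$, which has dimension $m+1$, and
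$$g=(C-cI)x+Dv,\qquad g'=(C'-c'I)x+D'v.$$
Then $g$ maps onto $U$, and $g'$ maps into $U$. By (3), there is a linear function $f$ of $z$ with
$$(\mathcal G-\mathcal G')(zz^T)=x\odot f+gg^T-g'g'^T.$$
Multiply by a nonzero $p\in N$. The entries of $(p^Tf)x+(p^Tx)f$ are invisible and vanish on $\{x=0\}$, so they are zero. Multiplying by $p^T$ gives $p^Tf=0$, and hence $f=0$.

Write $g_p=p^Tg$ and $g'_p=p^Tg'$. We have shown that all forms
$$q_{p,r}=g_pg_r-g'_pg'_r$$
are invisible. For $0\ne p\in U$, the form $g_p^2$ is not invisible, by Lemma 2(ii). Hence $g'_p\ne0$, and $g'$ also maps onto $U$.

Choose nonzero $p,p'\in U$ with $D^Tp=0$ and $D'^Tp'=0$. Since $U\cap N=\{0\}$, we have $D'^Tp\ne0$ and $D^Tp'\ne0$. The form $q_{p,p'}$ vanishes on $\{x=0\}$, so
$$g_pg_{p'}=g'_pg'_{p'}.$$
Here $g_p$ and $g'_{p'}$ are nonzero and free of $v$, while $g_{p'}$ and $g'_p$ involve $v$. By unique factorization, we may rescale $p'$ so that $g'_{p'}=g_p$ and $g'_p=g_{p'}$.

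Given any $r'$, Assumption 3 provides $r$ with $D^Tr=D'^Tr'$. The invisible form
$$q_{p',r}+q_{p,r'}=g_{p'}(g_r-g'_{r'})+g_p(g_{r'}-g'_r)$$
vanishes on $\{x=0\}$, so it is zero. Thus $g_r-g'_{r'}$ is a multiple of $g_p$. Every coordinate of $g'$ is therefore a linear function of $g$. We conclude that $g'=\Pi g$ for an invertible $\Pi:U\to U$. In particular, $D'=\Pi D$ has rank $m$.

*Step 2: the scalar $c$ is the same for all alternatives.* Suppose that two alternatives, with matrices $D_1,D_2$, give $c_1\ne c_2$. Denote their objects from Step 1 by $g^i$, $U_i$ and $q^i$. Since $g^1-g^2=(c_2-c_1)x$ and $D$ is injective, the map $z\mapsto(g^1,g^2)\in U_1\times U_2$ is injective. As $n+m\ge2m+2$, it is bijective.

Choose $p_i\in\ker D^T$ with $\alpha_i:=D_i^Tp_i\ne0$. Choose $r_1,r_2$ with $D_1^Tr_1=\alpha_2$ and $D_2^Tr_2=\alpha_1$. The invisible forms $q^1_{p_1,r_1}$ and $q^2_{p_2,r_2}$ both equal $-(\alpha_1^Tv)(\alpha_2^Tv)$ on $\{x=0\}$. By Lemma 2(i), they are the same nonzero form. But the first depends only on $g^1$ and the second only on $g^2$, which contradicts bijectivity.

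*Step 3: counting.* All alternatives now share $g$ and $U$. Let $V_j$ be the expected integral of $gg^T$ over the $j$th window. By Lemma 2(ii), we may choose coordinates on $U$ in which $\sum_jV_j=I$. Invisibility of the forms $q_{p,r}$ gives $\Pi V_j\Pi^T=V_j$. So $\Pi$ is orthogonal and lies in the algebra $\mathcal C$ of matrices commuting with every $V_j$. This algebra is closed under transposition.

In these coordinates, take $p\ne0$ such that $g_p$ is free of $v$. If $r^TV_jp=0$ for all $j$, then $g_rg_p$ is invisible and vanishes on $\{x=0\}$, so $r=0$. Hence the vectors $V_jp$ span $U$.

Let $\Theta\in\mathcal C$ be skew-symmetric. Each $V_j\Theta$ is skew-symmetric, so $\Theta p\perp V_jp$ for all $j$. This gives $\Theta p=0$, then $\Theta V_jp=0$ for all $j$, and so $\Theta=0$.

It follows that every element of $\mathcal C$ is symmetric. Then $MM'=(MM')^T=M'M$ in $\mathcal C$, so $\mathcal C$ is simultaneously diagonalizable. Its orthogonal elements are diagonal sign matrices in a common basis. There are at most $2^{m+1}$ of them, and at most $2^m$ up to sign. Lemma 2(iii) gives the last assertion. ∎

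## 5. Examples

In the numerical example of Zhang and Li, $n=2$, $m=1$, and $C$ has no real eigenvalue. Hence $\rho=1$, and condition (R) alone does not allow $D$ to be dropped there.

The two examples below use a single run with $K_0=0$ and a standard exploration signal. Put $a_j=3^j$, so that the sums $a_j+a_k$, $j\le k$, are distinct. We use a Vandermonde fact: the integrals of $d$ distinct real exponentials over $d$ consecutive windows of equal length form an invertible matrix.

**Example 1 (no gain is nearly optimal for two candidates).** Let $n\ge m+1$ and $\sigma\in\{\pm1\}^m$. Put $\gamma=X_n-\frac1{2m}\sum_{i=1}^mv_i$, and consider
$$\begin{aligned}dX_i&=-a_iX_i\,ds+(\gamma-\sigma_iv_i)\,dW,&&1\le i\le m,\\ dX_j&=-a_jX_j\,ds,&&m<j<n,\\ dX_n&=-a_nX_n\,ds+\gamma\,dW.\end{aligned}\tag{10}$$
Only $D$ depends on $\sigma$. Take
$$x_0=(\epsilon,\dots,\epsilon,1)^T,\qquad Q=\operatorname{diag}(\epsilon^{-2},\dots,\epsilon^{-2},1),\qquad S=0,\qquad R=I.$$
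Apply $v=0$ on $[0,1)$. On $[i,i+1)$, $1\le i\le m$, apply either the exponentially decaying signal $v=2m\,e^{-a_ns}\mathbf e_i$ or the feedback $v=2mX_n\mathbf e_i$, using the same type for all $i$. Divide each unit interval into $n(n+1)/2$ equal windows. Write $J_\sigma(K)$ for the cost of a gain $K$, and $J_\sigma^*$ for the optimal cost.

**Theorem 4.** Let $\kappa\ge1$ and $0<32\kappa m\,a_ma_n\epsilon^2<1$. The systems (10) satisfy Assumptions 1–3, have $\rho=1$, and are stabilized by $K_0=0$. For either input they produce the same record, and it satisfies (R). For the feedback input, they even produce the same law of $(X,v)$. No gain $K$ satisfies $J_\sigma(K)\le\kappa J^*_\sigma$ for two different $\sigma$.

**Proof.** Clearly $D$ has rank $m$. Also $C=u\mathbf e_n^T$ with $u=\mathbf e_1+\dots+\mathbf e_m+\mathbf e_n$, so $\rho\le1$. The vector $p=\mathbf e_n+\frac1{2m}\sum_i\sigma_i(\mathbf e_n-\mathbf e_i)$ satisfies $D^Tp=0$ and $C^Tp=\mathbf e_n$. It is not an eigenvector of $C^T$, so $\rho=1$ by (5).

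*Equal records.* The means $\mathbb EX_j=x_{0j}e^{-a_js}$ and the equation for $X_n$ do not involve $\sigma$. On $[i,i+1)$ the diffusion vector is $\gamma u-\sigma_iv_i\mathbf e_i$. Thus $\sigma$ enters the second-moment equation only through $\sigma_i\mathbb E[\gamma v_i]$. For the decaying signal, $v_i$ is deterministic and $\mathbb E\gamma=0$, so this term vanishes. For the feedback, $\gamma=0$, and $\sigma_i$ can be absorbed into $W$ on that interval.

*Rank condition.* Let $\Sigma=\mathbb E[XX^T]$ and $\nu=2a_n-1$. Under $v=0$ we have $\Sigma_{nn}=e^{-\nu s}$. For $(j,k)\ne(n,n)$,
$$\Sigma_{jk}=(x_{0j}x_{0k}+\beta_{jk})e^{-(a_j+a_k)s}-\beta_{jk}e^{-\nu s},\qquad \beta_{jk}=\frac{u_ju_k}{\nu-a_j-a_k}\ge0.$$
The same calculation from any initial state shows that $K_0=0$ is a stabilizer. The functions $\Sigma_{jk}$, $j\le k$, are independent combinations of $n(n+1)/2$ distinct exponentials. So the windows in $[0,1]$ span $\mathbf S^n\times\{0\}$.

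On $[i,i+1)$, for either input, $\mathbb E[v_iX_j]$ is a positive multiple of $e^{-(a_n+a_j)s}$. The other rows of $\mathbb E[vX^T]$ vanish. These windows supply an arbitrary $i$th row of $Z^{vx}$, and (R) follows.

*Costs.* Consider the feedback $v_i=\sigma_iX_n/(1+\frac1{2m}\sum_k\sigma_k)$. It gives $v_i=\sigma_i\gamma$ and $|\gamma|\le2|X_n|$. It removes all noise from $X_1,\dots,X_{n-1}$ and is stabilizing, with $\mathbb EX_n^2\le e^{-14s}$ because $a_n\ge9$. Hence
$$J_\sigma^*\le\sum_{j<n}\frac1{2a_j}+\frac{1+4m}{14}\le m.$$

Now fix any gain $K$. The means $\bar v=Ke^{As}x_0$ and $\bar\gamma=\mathbb E\gamma$ do not depend on $\sigma$. The Itô isometry and Jensen's inequality give
$$J_\sigma(K)\ge\frac1{2a_m\epsilon^2}\int_0^\infty\sum_{i=1}^m(\bar\gamma-\sigma_i\bar v_i)^2ds.$$
For $\sigma\ne\tau$, let $\mu(s)$ be the largest of the $2m$ numbers $|\bar\gamma-\sigma_i\bar v_i|$ and $|\bar\gamma-\tau_i\bar v_i|$. Since $\sigma_i=-\tau_i$ for some $i$, we have $|\bar\gamma|\le\mu$. Then $|\bar v_k|\le2\mu$ for all $k$, so
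$$e^{-a_ns}=\bar\gamma+\frac1{2m}\sum_k\bar v_k\le2\mu(s).$$
Therefore
$$J_\sigma(K)+J_\tau(K)\ge\frac1{16a_ma_n\epsilon^2}>2\kappa m\ge\kappa(J_\sigma^*+J_\tau^*).\qquad∎$$

Consequently, any randomized rule that maps this record to a gain is $\kappa$-optimal with probability at most $2^{-m}$ on one of the systems (10). This remains true if the rule is told $A$, $B$ and $C$.

**Example 2 (a continuum under Gaussian exploration).** Let $n\ge m\ge2$, $A=-\operatorname{diag}(a_1,\dots,a_n)$ and $C=0$. Let $D$ have rank $m$, so that $\rho=0$, and let $B$ have no zero entry. Let $v_1,\dots,v_m$ be stationary Ornstein–Uhlenbeck processes with unit variance and rates $a_{n+1},\dots,a_{n+m}$, independent of each other and of $W$. Then $\Xi=\mathbb E[vX^T]$ and $\Sigma=\mathbb E[XX^T]$ satisfy
$$\Xi_{kj}=B_{jk}\frac{1-e^{-(a_j+a_{n+k})s}}{a_j+a_{n+k}},\qquad \dot\Sigma=A\Sigma+\Sigma A+B\Xi+\Xi^TB^T+DD^T.$$
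So all matrices $DO$, with $O$ orthogonal, produce the same record.

The exponential $e^{-(a_j+a_k)s}$, $j\le k\le n$, occurs only in $\Sigma_{jk}$. Its coefficient is $x_{0j}x_{0k}$ plus a constant. For almost every $x_0$, the functions $\Sigma_{jk}$ and $\Xi_{kj}$ are therefore linearly independent. Hence (R) holds with $n(n+1)/2+mn+1$ equal windows.

If also $S=0$ and $B$ has rank $m$, then $K^*$ has rank $m$. The formula for $K^*$ then shows that $DO$ can have the same solution as $D$ only if $O$ commutes with $D^TP^*D$.

## 6. Conclusions

For one Brownian motion, exact moments and $D$ of full column rank, the rank condition of Zhang and Li makes knowledge of $D$ redundant exactly when $\rho\ge2$. Knowledge of its range suffices exactly when $\rho\ge1$. The lower bounds concern worst-case records, and richer excitation can remove the ambiguity.

Two boundary cases remain. For $n=m+2$ and $\rho=2$ we prove uniqueness, but give no direct method for computing the range of $D$. For $n=m+1$ and $\rho=1$ we prove that $2^m$ candidates occur, but not that this is the maximum. Sampling error and several Brownian motions are not treated here.
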